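# Invariant balls and the intermixed method: a short proof of strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Saejung's strong convergence theorem for a Halpern-type iteration in a real Hilbert space. The theorem concerns two nonexpansive mappings with a common fixed point, one of them $r$-strongly quasi-nonexpansive, and parameters satisfying $\alpha_n/(1-\beta_n)\to0$ and $\sum_n\alpha_n\beta_n=\infty$. The first condition makes every ball around the expected limit eventually invariant, and the second makes every such ball attract the iterates. The argument covers constant anchors and contractions at once, and it needs neither a preliminary bound on the iterates nor a Xu- or Maingé-type lemma. We then recover the intermixed method for mixed variational inequalities with inverse strongly monotone operators and convex functions whose domains lie in the constraint set.

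**Keywords:** Nonexpansive mapping; Halpern iteration; Invariant ball; Mixed variational inequality

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed, and convex, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. A mapping $T:C\to\mathcal H$ is called

- *$\gamma$-Lipschitzian* if $\|Tx-Ty\|\le\gamma\|x-y\|$ for all $x,y\in C$; it is *nonexpansive* if $\gamma=1$ and a *contraction* if $\gamma<1$;
- *$r$-strongly quasi-nonexpansive* ($r>0$) if $\operatorname{Fix}(T)\ne\varnothing$ and $\|Tx-p\|^2\le\|x-p\|^2-r\|x-Tx\|^2$ for all $x\in C$ and $p\in\operatorname{Fix}(T)$;
- *$\alpha$-inverse strongly monotone* ($\alpha>0$) if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y\in C$.

The metric projection $P_C$ is nonexpansive, and $P_Cw$ is the unique $z\in C$ with $\langle w-z,y-z\rangle\le0$ for all $y\in C$ (see [1]).

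Halpern [2] approximated fixed points by averaging each step with a fixed anchor, and Moudafi [3] replaced the anchor by a contraction. Khuangsatung and Kangtunyakarn [4] applied a coupled version, the intermixed method of [5], to mixed variational inequalities. Saejung [6] corrected their treatment and weakened their parameter conditions by means of the following result.

**Theorem S** ([6, Theorem 3 and Corollary 4]) *Let $S,U:C\to C$ be nonexpansive, with $S$ being $r$-strongly quasi-nonexpansive and $F:=\operatorname{Fix}(S)\cap\operatorname{Fix}(U)\neq\varnothing$. Let $h:\mathcal H\to\mathcal H$ be a contraction, and let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy*

$$
\lim_n\frac{\alpha_n}{1-\beta_n}=0\quad\text{and}\quad\sum_n\alpha_n\beta_n=\infty. \tag{1}
$$

*Then, for every $x_1\in C$, the sequence*

$$
x_{n+1}:=(1-\beta_n)Sx_n+\beta_nP_C\big(\alpha_nh(x_n)+(1-\alpha_n)Ux_n\big) \tag{2}
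$$

*converges strongly to the unique point $z$ with $z=P_Fh(z)$.*

Condition (1) presupposes that $\beta_n<1$ for large $n$, and it implies $\alpha_n\to0$. Theorem 3 of [6] is the case $h\equiv u$, in which $z=P_Fu$. The theorem on the intermixed method, [6, Theorem 11], is an instance of Theorem S in a product space.

The proof in [6] first takes $h$ constant. It bounds the iterates, derives a recursion for $\|x_n-z\|^2$, and combines Xu's lemma [7] with a technique of Wang, Wang, and Xu [8]. A second convergence argument, a comparison of the kind introduced by Suzuki [9], then handles general $h$. A related two-mapping scheme was studied by García-Falset et al. [10]. Aoyama [11] simplified and extended their results by reducing them to earlier convergence theorems; there, convergence to a common fixed point is obtained under $\liminf_n\beta_n(1-\beta_n)>0$, which (1) does not require.

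We examine the mappings in (2) on a fixed ball around $z$, instead of following the orbit, and show that they eventually map this ball into itself. Convergence then follows from their Lipschitz constants. The closest idea known to us is that of inspecting the steps at which the distance to the limit increases. It underlies Maingé's method [12], and a recent level-crossing form appears in [13, Lemma 3.1]. We have not found the invariant-ball argument in the literature on Halpern-type methods.

We use the identity

$$
\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2 \tag{3}
$$

and two textbook facts, whose proofs we include. The second is Browder's demiclosedness principle [14].

**Lemma 1** *Let $T:C\to C$ be nonexpansive.*

(a) *$\operatorname{Fix}(T)$ is closed and convex.*

(b) *If $p_n\in C$, $p_n\rightharpoonup q$, and $\delta_n:=\|p_n-Tp_n\|\to0$, then $q\in\operatorname{Fix}(T)$.*

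*Proof* (a) A point $p\in C$ is fixed if and only if $\|Ty-p\|^2\le\|y-p\|^2$ for all $y\in C$ (for sufficiency, take $y=p$). Each of these inequalities is affine in $p$.

(b) Since $C$ is weakly closed, $q\in C$. From $\|p_n-Tq\|\le\delta_n+\|p_n-q\|$ we get

$$
\|q-Tq\|^2+2\langle p_n-q,q-Tq\rangle=\|p_n-Tq\|^2-\|p_n-q\|^2\le\delta_n\big(\delta_n+2\|p_n-q\|\big).
$$

Let $n\to\infty$. □

## 2 Main results

### 2.1 The Halpern-type method via invariant balls

**Theorem 2** *Let $S,U:C\to C$ be nonexpansive, with $S$ being $r$-strongly quasi-nonexpansive and $F:=\operatorname{Fix}(S)\cap\operatorname{Fix}(U)\ne\varnothing$. Let $h:C\to\mathcal H$ be a contraction, and let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy (1). Then, for every $x_1\in C$, the sequence (2) converges strongly to the unique point $z$ with $z=P_Fh(z)$.*

*Proof* By Lemma 1(a) and Banach's principle, $P_F\circ h$ has a unique fixed point $z$. Translate the origin so that $z=0$, and put $v:=h(0)$. Then $0\in F$ and

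$$
\langle v,q\rangle\le0\quad\text{for all }q\in F. \tag{4}
$$

Choose $\kappa\in(0,1)$ such that $h$ is $(1-\kappa)$-Lipschitzian. The mappings

$$
W_n:=\alpha_nh+(1-\alpha_n)U\quad\text{and}\quad G_n:=(1-\beta_n)S+\beta_nP_CW_n
$$

have Lipschitz constants $1-\kappa\alpha_n$ and $1-\kappa\alpha_n\beta_n$, respectively, and $x_{n+1}=G_nx_n$. Fix $\varepsilon>0$, and let $K:=\{x\in C:\|x\|\le\varepsilon\}$.

**Claim.** *$G_n(K)\subset K$ for all large $n$.*

The claim proves the theorem. Indeed, it gives

$$
\operatorname{dist}(x_{n+1},K)\le\operatorname{dist}\big(G_nx_n,G_n(K)\big)\le(1-\kappa\alpha_n\beta_n)\operatorname{dist}(x_n,K)
$$

for large $n$. As $\sum_n\alpha_n\beta_n=\infty$, we get $\operatorname{dist}(x_n,K)\to0$. Hence $\limsup_n\|x_n\|\le\varepsilon$, and $\varepsilon$ is arbitrary.

Suppose that the claim fails. Then, along a subsequence of indices, there are $p_n\in K$ with $\|G_np_n\|>\varepsilon$. Put $w_n:=W_np_n$. Since $Sp_n\in K$, we must have $\beta_n>0$ and $\|w_n\|\ge\|P_Cw_n\|>\varepsilon$. Also $\|w_n-\alpha_nv\|=\|W_np_n-W_n0\|\le(1-\kappa\alpha_n)\varepsilon$, so

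$$
\varepsilon\|w_n\|<\|w_n\|^2\le\alpha_n\langle v,w_n\rangle+(1-\kappa\alpha_n)\varepsilon\|w_n\|.
$$

This forces $\alpha_n>0$ and

$$
\langle v,w_n\rangle>\kappa\varepsilon\|w_n\|>\kappa\varepsilon^2. \tag{5}
$$

Next, $\|w_n-Up_n\|=\alpha_n\|h(p_n)-Up_n\|\le M\alpha_n$, where $M:=\|v\|+2\varepsilon$. Since $P_C$ fixes $Up_n$, the point $m_n:=(1-\beta_n)Sp_n+\beta_nUp_n\in K$ is within $M\alpha_n\beta_n$ of $G_np_n$. Thus $0\le\varepsilon-\|m_n\|\le M\alpha_n\beta_n$. Applying (3) with $\|Sp_n\|^2\le\varepsilon^2-r\|p_n-Sp_n\|^2$ and $\|Up_n\|\le\varepsilon$, we obtain

$$
2\varepsilon M\alpha_n\beta_n\ge\varepsilon^2-\|m_n\|^2\ge\beta_n(1-\beta_n)\big(r\|p_n-Sp_n\|^2+\|Sp_n-Up_n\|^2\big). \tag{6}
$$

Divide by $\beta_n(1-\beta_n)$. By (1), the differences $p_n-Sp_n$, $p_n-Up_n$, and $p_n-w_n$ all tend to zero. The bounded sequence $\{p_n\}$ has a weakly convergent subsequence, whose limit $q$ lies in $F$ by Lemma 1(b). Now (5) gives $\langle v,q\rangle\ge\kappa\varepsilon^2>0$, contrary to (4). □

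*Remark 3* We compare this proof with the one in [6].

1. The use of (3) and the final appeal to demiclosedness are standard and occur in [6] too. The boundedness induction, the recursion for squared distances, Xu's lemma, the case distinction for the auxiliary upper limit, and the second convergence argument for nonconstant $h$ are all removed.
2. Each condition in (1) has one role: the first gives invariance, and the second gives attraction.
3. The attraction step uses nonexpansiveness. We therefore make no claim for the merely quasi-nonexpansive mappings allowed in [10, 11].

### 2.2 The mixed variational inequality as a fixed point problem

What remains is to check the hypotheses of Theorem 2 for the intermixed method. Let $A:C\to\mathcal H$ be $\alpha$-inverse strongly monotone, and let $\lambda\in(0,2\alpha]$. Let $f:\mathcal H\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. As in [6, Sect. 2.2], assume that $\operatorname{dom}f\subset C$. Write

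$$
\operatorname{VI}(C,A,f):=\{x\in\operatorname{dom}f:\langle Ax,y-x\rangle+f(y)-f(x)\ge0\text{ for all }y\in C\}.
$$

The epigraph $\operatorname{epi}f$ is a nonempty closed convex subset of $C\times\mathbb R$. The resolvent $J_{\lambda f}:=(\operatorname{Id}+\lambda\partial f)^{-1}$ is a nonexpansive mapping of $\mathcal H$ into $\operatorname{dom}f$, and $p=J_{\lambda f}w$ if and only if $\langle w-p,y-p\rangle+\lambda f(p)\le\lambda f(y)$ for all $y\in\mathcal H$ (see [1]). Define

$$
\widehat V(x,t):=P_{\operatorname{epi}f}(x-\lambda Ax,\,t-\lambda)\quad\text{and}\quad Vx:=J_{\lambda f}(x-\lambda Ax).
$$

The next lemma is known. Its epigraphical part goes back to Mosco [15]; see also [6, Theorem 6].

**Lemma 4** *Under these assumptions, $\widehat V$ and $V$ are nonexpansive self-mappings of $C\times\mathbb R$ and $C$, respectively, and*

$$
\operatorname{Fix}(\widehat V)=\{(x,f(x)):x\in\operatorname{VI}(C,A,f)\},\qquad\operatorname{Fix}(V)=\operatorname{VI}(C,A,f).
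$$

*Proof* The first assertion follows from $\operatorname{dom}f\subset C$ and

$$
\|(x-\lambda Ax)-(y-\lambda Ay)\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.
$$

A point $(x,t)$ is fixed by $\widehat V$ exactly when $f(x)\le t$ and

$$
\langle Ax,y-x\rangle+s-t\ge0\quad\text{for all }(y,s)\in\operatorname{epi}f.
$$

The choice $(y,s)=(x,f(x))$ forces $t=f(x)$, and for each $y\in\operatorname{dom}f$ it suffices to test $s=f(y)$. This gives $\operatorname{Fix}(\widehat V)$. The formula for $\operatorname{Fix}(V)$ is the characterization of $J_{\lambda f}$ with $p=x$ and $w=x-\lambda Ax$. □

### 2.3 The intermixed method in the product space

We adopt the product space construction of [6, Sect. 2.3]. Let $\lambda\in(0,2\alpha]$. For $i=1,2$, let $A_i$ and $f_i$ satisfy the assumptions of Sect. 2.2, with associated mappings $\widehat V_i$ and $V_i$. Let $T_i:C\to C$ be nonexpansive, let $g_i:\mathcal H\to\mathcal H$ be $\gamma$-Lipschitzian with $\gamma\in(0,1)$, and put $S_i:=b_i\operatorname{Id}+(1-b_i)T_i$ with $b_i\in(0,1)$. Assume that

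$$
\Omega_i:=\operatorname{Fix}(T_i)\cap\operatorname{VI}(C,A_i,f_i)\ne\varnothing.
$$

For $\boldsymbol x=((x,t),(y,s))$ in $\boldsymbol C:=(C\times\mathbb R)^2$, set

$$
\begin{aligned}
\boldsymbol S\boldsymbol x&:=\big((S_1x,t),(S_2y,s)\big),\\
\boldsymbol U\boldsymbol x&:=\big(\widehat V_1(x,t),\widehat V_2(y,s)\big),\\
\boldsymbol h(\boldsymbol x)&:=\big((g_2(y),\gamma s),(g_1(x),\gamma t)\big).
\end{aligned}
$$

Projections onto products act componentwise, so $\boldsymbol U$ is the mapping denoted by $\boldsymbol{P_E}(\mathbf{Id}-\lambda\boldsymbol A)$ in [6]. Part (a) below is [6, Theorem 11]. Part (b) concerns the resolvent scheme of [4].

**Theorem 5** *In this setting, let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ satisfy (1).*

(a) *For every $\boldsymbol x_1\in\boldsymbol C$, the sequence*

$$
\boldsymbol x_{n+1}:=(1-\beta_n)\boldsymbol S\boldsymbol x_n+\beta_nP_{\boldsymbol C}\big(\alpha_n\boldsymbol h(\boldsymbol x_n)+(1-\alpha_n)\boldsymbol U\boldsymbol x_n\big)
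$$

*converges strongly to the unique $\boldsymbol z$ with $\boldsymbol z=P_{\boldsymbol F}\boldsymbol h(\boldsymbol z)$, where*

$$
\boldsymbol F:=\operatorname{Fix}(\boldsymbol S)\cap\operatorname{Fix}(\boldsymbol U)=\big\{\big((x,f_1(x)),(y,f_2(y))\big):x\in\Omega_1,\ y\in\Omega_2\big\}.
$$

(b) *For all $x_1,y_1\in C$, the sequences*

$$
\begin{aligned}
x_{n+1}&:=(1-\beta_n)S_1x_n+\beta_nP_C\big(\alpha_ng_2(y_n)+(1-\alpha_n)V_1x_n\big),\\
y_{n+1}&:=(1-\beta_n)S_2y_n+\beta_nP_C\big(\alpha_ng_1(x_n)+(1-\alpha_n)V_2y_n\big)
\end{aligned}
$$

*converge strongly to the unique pair $x^*,y^*$ with $x^*=P_{\Omega_1}g_2(y^*)$ and $y^*=P_{\Omega_2}g_1(x^*)$.*

*Proof* Each $S_i$ is nonexpansive, and $\operatorname{Fix}(S_i)=\operatorname{Fix}(T_i)$. For $p$ in this set and $x\in C$, identity (3) gives

$$
\|S_ix-p\|^2\le\|x-p\|^2-b_i(1-b_i)\|x-T_ix\|^2\le\|x-p\|^2-b_i\|x-S_ix\|^2.
$$

Squared norms add over coordinates. Hence $\boldsymbol S$ is nonexpansive and $\min\{b_1,b_2\}$-strongly quasi-nonexpansive, and $\boldsymbol h$ is $\gamma$-Lipschitzian. By Lemma 4, $\boldsymbol U$ is a nonexpansive self-mapping of $\boldsymbol C$, and $\boldsymbol F$ has the stated form and so is nonempty. Theorem 2 yields (a).

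For (b), apply Theorem 2 in the same way on $C\times C$ to $S:=S_1\times S_2$, $U:=V_1\times V_2$, and $h(x,y):=(g_2(y),g_1(x))$. Here $F=\Omega_1\times\Omega_2$. □

*Remark 6* We close with two comments on the scope of Theorem 5.

1. As in [6], we used one operator in each coordinate. The combinations $D:=aA+(1-a)B$, $a\in(0,1)$, of [4] are also covered when $A$ and $B$ are $\alpha$-inverse strongly monotone and there is some $p\in\operatorname{VI}(C,A,f)\cap\operatorname{VI}(C,B,f)$. By (3), $D$ is $\alpha$-inverse strongly monotone, and the intersection is clearly contained in $\operatorname{VI}(C,D,f)$. Conversely, let $x\in\operatorname{VI}(C,D,f)$. Adding the inequalities for $x$ and $p$ gives $\langle Dx-Dp,x-p\rangle\le0$, whence $Ax=Ap$ and $Bx=Bp$. Thus $x$ minimizes a convex combination, with positive weights, of $\langle Ap,\cdot\rangle+f$ and $\langle Bp,\cdot\rangle+f$. Since $p$ minimizes both functions, so does $x$. Hence $x$ lies in the intersection.

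2. The last sentence of [6] attributes the limit formulas in (b) to the iteration in (a), but the two limits can differ. Take $\mathcal H=C=\mathbb R$, $T_i=\operatorname{Id}$, $A_i\equiv-1$, $f_i(x)=x$, $g_i(x)=1+x/2$, and $\gamma=1/2$. Then $\Omega_i=\mathbb R$, and (b) gives $x^*=y^*=2$. In (a), $\boldsymbol F=\{((x,x),(y,y)):x,y\in\mathbb R\}$ and $\boldsymbol z=((1,1),(1,1))$. The statement of [6, Theorem 11] itself is unaffected.
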